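# Square-Rooting the Depth of 1-Lipschitz Networks Through Reflections

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks whose weight matrices have spectral norm at most one are a standard tool for certified robustness. They are usually built with reflecting activations such as MaxMin, because ReLU was believed to be too weak. Recently, Goujon (2026) and Murari et al. (2026) proved that such ReLU networks are universal as well. This raises two questions: how deep must a 1-Lipschitz network be, and what do reflections gain? We answer both for networks of unrestricted width. We attach a nonnegative factorization norm $\Gamma$ to each target and prove that the least depth is $\Gamma$ for MaxMin and $\Gamma^2$ for ReLU. This holds up to a constant factor in the accuracy and up to factors polynomial in the input dimension and the inverse accuracy. We then determine the worst case. Certifying a near-optimal radius on $N$ labeled points takes depth $N^{1/2\pm o(1)}$ with MaxMin and $N^{1\pm o(1)}$ with ReLU. On domains of intrinsic dimension $d$, accuracy $\varepsilon$ takes depth $\varepsilon^{-d/4\pm O(1)}$ and $\varepsilon^{-d/2\pm O(1)}$, respectively. The MaxMin lower bounds hold for all coordinatewise 1-Lipschitz activations, and the ReLU lower bounds hold for all monotone ones.

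## 1 Introduction

If a classifier $g$ is 1-Lipschitz, no perturbation of norm less than $|g(x)|$ can change its prediction at $x$ (Tsuzuku et al., 2018). The simplest way to guarantee this property is to bound the spectral norm of every layer (Cisse et al., 2017; Miyato et al., 2018). Under this constraint the activation matters. A ReLU neuron projects onto a half-space, so its Jacobian has eigenvalues in $\{0,1\}$. A MaxMin unit reflects one half-space onto the other, so its Jacobian has eigenvalues in $\{-1,1\}$. Anil et al. (2019) showed that constrained ReLU networks cannot represent even $|x|$ exactly, and advocated MaxMin for this reason.

This obstruction disappears under approximation. Constrained ReLU networks approximate every 1-Lipschitz map (Goujon, 2026; Murari et al., 2026), and so do MaxMin networks (Murari et al., 2026). Any advantage of reflections for approximation must therefore be quantitative. Density theorems do not measure it; for instance, the construction of Goujon (2026) controls neither width nor depth.

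We study depth and leave the width unrestricted. Our *contributions* are the following.

1. We show that a nonnegative factorization norm $\Gamma$ characterizes the depth needed for any given target. With slopes in $[\kappa-1,1]$, the least depth is $\Gamma+\kappa\Gamma^2$, up to factors polynomial in the dimension and the inverse accuracy (Theorems 1–3).
2. We deduce a square law: up to such factors, the ReLU depth of *every* target is the square of its MaxMin depth (Corollary 1).
3. We prove that the worst-case depth on $N$ points is $N^{1/2\pm o(1)}$ with reflections and $N^{1\pm o(1)}$ with monotone activations, already for binary labels (Theorem 4).
4. We find the leading terms, $d/4$ and $d/2$, of the corresponding exponents in intrinsic dimension $d$ (Theorem 5).

## 2 Related Work

**1-Lipschitz networks.** Anil et al. (2019) proved universality under $\infty$-norm constraints and asked about the spectral norm. Neumayer et al. (2023) compared constrained activations, and Murari et al. (2025) treated scalar residual networks. The spectral-norm question was answered in the two 2026 papers above. In the $\infty$-norm setting, depth was studied by Cohen et al. (2019) and Zhang et al. (2022). Depth is also the subject of the recent preprint *Depth Bounds for 1-Lipschitz Neural Networks* (arXiv:2612.49038), which our proofs do not use. To our knowledge, the characterization, the square law and the exponents in Theorems 4 and 5 are new.

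**Nonnegative factorizations.** Our characterization is an analogue for depth of Yannakakis's (1991) theorem, which expresses extension complexity through factorizations of a slack matrix. Our hard matrix is a shifted version of the one that Kwan et al. (2022) used, together with a theorem of Sgall (1999), to separate rank from nonnegative rank. We need a bound that tolerates errors and controls a norm. It is a corruption inequality in the sense of Razborov (1992), and the Fourier decay behind it is close to that of Rao and Yehudayoff (2022).

**Reflections and projections.** The square law has a counterpart in quantum query complexity, where Lin and Lin (2016) showed that measuring each query, in their "bomb" model, squares the cost. Our upper bound reuses one auxiliary feature many times, like the catalyst of Belovs and Yolcu (2023). It moves along a linear path of squared distances, as in Bezdek and Connelly (2002). Here the auxiliary feature must also be produced by the network, within the same Lipschitz budget.

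## 3 Background

### 3.1 1-Lipschitz Networks

A *network of depth* $L\ge1$ computes $g(x)=z_{L+1}$, where

$$h_0=x,\qquad z_{i+1}=W_ih_i+b_i,\qquad h_i=\sigma_i(z_i),\qquad \|W_i\|_2\le1. \tag{1}$$

Widths and biases are arbitrary. Each $\sigma_i$ acts coordinatewise, and every neuron may have its own activation. For $\kappa\in[0,1]$, we call (1) a *$\kappa$-network* if all difference quotients of all its activations lie in $[\kappa-1,1]$. Table 1 lists common layers, each of which counts as one layer of (1) (Appendix A.1).

**Table 1:** Layers covered by (1).

| Layer | Slopes | $\kappa$ |
|---|---|---|
| ReLU, leaky ReLU, tanh | $[0,1]$ | $1$ |
| $x-\tau W^\top\mathrm{ReLU}(Wx+b)$, $\tau\in[0,2]$ (Meunier et al., 2022) | $\{1-\tau,1\}$ | $\min\{1,2-\tau\}$ |
| Absolute value, MaxMin | $\{-1,1\}$ | $0$ |

Let $K\subset\mathbb R^n$ be compact with diameter at most one, and let $f:K\to\mathbb R^m$ be 1-Lipschitz for the Euclidean norms. We write $L^*_\kappa(f,\varepsilon)$ for the least depth of a $\kappa$-network with $\max_K\|g-f\|\le\varepsilon$. We write $L_\kappa(f,\varepsilon)$ for the least depth when every activation is

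$$\phi_\kappa(t)=\max\{t,(\kappa-1)t\}.$$

Clearly $L_\kappa^*\le L_\kappa$. Since $\phi_1$ is ReLU, $L_1$ is the ReLU depth. Since $\phi_0$ is the absolute value, $L_0$ is the MaxMin depth (Appendix A.1).

### 3.2 Slack Kernels and Their Factorizations

Throughout, $X\subset\mathbb R^n$ has $N\ge2$ points and diameter at most one, $\varepsilon\in(0,1/2]$, and $\ell=\ln(2N/\varepsilon)$. The letter $C$ denotes absolute constants, and $|u|$ is the entrywise absolute value.

A *kernel* is a symmetric function $E:X\times X\to[0,\infty)$ that vanishes on the diagonal. For a Euclidean-valued map $h$ on $X$, put

$$D_h(x,y)=\|h(x)-h(y)\|^2,\qquad \operatorname{diam}h=\max\sqrt{D_h},\qquad D=D_{\mathrm{id}}.$$

The *slack* of a 1-Lipschitz map $h$ is the kernel $\Delta_h=D-D_h$. For entrywise nonnegative maps $p,q:X\to\mathbb R_+^k$, set

$$S_{p,q}(x,y)=\langle p(x),q(y)\rangle+\langle q(x),p(y)\rangle .$$

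Our complexity measure is

$$\Gamma(E)=\inf\{\operatorname{diam}p\cdot\operatorname{diam}q\ :\ E=S_{p,q}\},\tag{2}$$

with no restriction on $k$. Every kernel satisfies $\Gamma(E)\le\sqrt N\max E$ (Lemma 1). The connection with reflections is the identity

$$D_u-D_{|u|}=4S_{u_+,u_-},\tag{3}$$

where $u_+$ and $u_-$ are the positive and negative parts of $u$.

## 4 Theoretical Analysis

### 4.1 Limitations of Monotone Activations

We first bound the slack that a network of given depth can produce.

**Theorem 1 (Depth bounds the factorization norm).** *Every $\kappa$-network $g$ of depth $L$ satisfies, on $X$,*

$$\Gamma(\Delta_g)\le240\ln(2N)\,\min\{L,\sqrt{L/\kappa}\},$$

*where the minimum is $L$ if $\kappa=0$.*

The proof is in Appendix B. Let $z$ collect all preactivations. The slack produced by the activations is the inner product of the increments of $z+\sigma(z)$ and $z-\sigma(z)$. Both maps have diameter $O(\sqrt L)$. For ReLU, however, $z-\sigma(z)$ is the signal that the network discards. Its squared increments are charged to the distance between the inputs, so its diameter is $O(1)$ at any depth.

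### 4.2 Allowing Reflections

The next result is a converse for the absolute value.

**Theorem 2 (The factorization norm bounds depth).** *Suppose that distinct points of $X$ are at distance at least $\varepsilon$. For every 1-Lipschitz $h:X\to\mathbb R^m$, some network with activation $\phi_0$ equals $(1-\varepsilon)h$ on $X$ and has depth at most*

$$C\varepsilon^{-3}\ell^4\,(1+\Gamma(\Delta_h)).$$

The proof is in Appendix C.1. Suppose that the slack is $S_{p,q}$ and that the hidden state contains a small multiple of $p-q$. By (3), reflecting this feature removes a small multiple of the entire slack in one layer. We choose a path of hidden states on which the feature is available again after each layer, with a larger amplitude. The amplitude grows geometrically, so a polynomially small initial copy is enough.

Other activations can imitate a reflection by many small turns. For $\kappa=1$ this is the classical Zeno effect for repeated projections (Misra and Sudarshan, 1977).

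**Proposition 1.** *A depth-$L$ network with activation $\phi_0$ can be approximated on $K$, within $\varepsilon$, by a network with activation $\phi_\kappa$ and depth at most $4L+10\kappa L^2/\varepsilon$.*

The proof is in Appendix C.2. To combine these results, let $X$ be a maximal $\varepsilon$-separated subset of $K$. If $X$ is a single point, a constant approximates $f$ within $\varepsilon$, so we assume $N\geq2$. A volume bound gives $\ell=O(n\ln(2/\varepsilon))$. Define

$$\Gamma_\varepsilon(f)=1+\inf\{\Gamma(\Delta_h)\ :\ h:X\to\mathbb R^m\text{ is 1-Lipschitz},\ \max_X\|h-f\|\le\varepsilon\}.$$

**Theorem 3 (Characterization of depth).** *For every 1-Lipschitz $f:K\to\mathbb R^m$ and every $\kappa\in[0,1]$, writing $\Gamma_\varepsilon=\Gamma_\varepsilon(f)$,*

$$L_\kappa^*(f,\varepsilon)\ge\frac{\Gamma_\varepsilon+\kappa\Gamma_\varepsilon^2}{C\ell^2},\qquad L_\kappa(f,5\varepsilon)\le C\Big(\frac{\ell^4}{\varepsilon^3}\,\Gamma_\varepsilon+\kappa\,\frac{\ell^8}{\varepsilon^7}\,\Gamma_\varepsilon^2\Big).$$

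**Corollary 1 (Square law).** *For every 1-Lipschitz $f:K\to\mathbb R^m$,*

$$L_0(f,5\varepsilon)\le C\varepsilon^{-3}\ell^5\sqrt{L_1(f,\varepsilon)},\qquad L_1(f,2\varepsilon)\le14\,\varepsilon^{-1}L_0(f,\varepsilon)^2 .$$

Both are proved in Appendix C.3.

**Discussion.** Corollary 1 applies in particular when $f$ is itself a ReLU network of depth $L$. Every such network can be approximated by a MaxMin network of depth $\sqrt L\cdot\mathrm{poly}(n,1/\varepsilon)$. Theorem 3 also shows that learnable coordinatewise activations improve on MaxMin by at most a factor $\mathrm{poly}(n,1/\varepsilon)$. Finally, the full saving requires slopes very close to $-1$, since the quadratic term dominates once $\kappa$ is well above $1/\Gamma_\varepsilon$.

### 4.3 Worst-Case Depth

We now show that $\Gamma_\varepsilon$ can far exceed the polynomial factors in Theorem 3, and we determine how large it can be.

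Consider binary-labeled points whose classes are at distance $2\rho$. The target $f=\pm\rho$ is 1-Lipschitz, and $\rho$ is the largest radius at which all points can be classified robustly. A scalar network *certifies radius* $\rho'$ if $g\ge\rho'$ on the positive class and $g\le-\rho'$ on the negative class.

**Theorem 4 (Finite datasets).**

1. *If $K$ has at most $N$ points, every 1-Lipschitz $f:K\to\mathbb R^m$ satisfies*
$$L_0(f,\varepsilon)\le C\varepsilon^{-3}\ell^4\sqrt N,\qquad L_1(f,\varepsilon)\le C\varepsilon^{-7}\ell^8N .$$
2. *For every large $N$ there are $\varepsilon_N=N^{-o(1)}$ and a binary-labeled set of at most $N$ points, with diameter at most one, ambient dimension $N^{o(1)}$ and $\rho=1/\sqrt8$, such that the following holds. Every $\kappa$-network that certifies radius $\rho-\varepsilon_N$ has depth at least*
$$N^{-o(1)}\big(\sqrt N+\kappa N\big).$$

At accuracy $\varepsilon_N$ the two parts match up to $N^{o(1)}$. The proof is in Appendix D.2. The dataset is built from binary strings, and the slack between the classes vanishes exactly when a shifted inner product is divisible by a small modulus. Nonnegative features that avoid these zeros must be concentrated on few points, which forces $\Gamma\geq N^{1/2-o(1)}$.

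For infinite domains, we say that $K$ has *intrinsic dimension at most $d$* if there is a constant $C_K$ such that, for all $0<r\le R$, every $r$-separated subset of $K$ inside a ball of radius $R$ has at most $C_K(R/r)^d$ points. Compact smooth $d$-dimensional submanifolds have this property. Let $K_d\subset\mathbb R^{2d+2}$ be the union of two $d$-spheres of radius $1/2$, centered at the origin and lying in orthogonal subspaces.

**Theorem 5 (Intrinsic dimension).** *Fix an integer $d\ge1$ and let $\varepsilon\to0$.*

1. *If $K$ has intrinsic dimension at most $d$, then uniformly over $m$ and 1-Lipschitz $f:K\to\mathbb R^m$,*
$$L_0(f,\varepsilon)\le\varepsilon^{-d/4-3-o(1)},\qquad L_1(f,\varepsilon)\le\varepsilon^{-d/2-7-o(1)} .$$
2. *For each small $\varepsilon$ there are $m$ and a 1-Lipschitz $f:K_d\to\mathbb R^m$ with*
$$L_0^*(f,\varepsilon)\ge\varepsilon^{-d/4+1+o(1)},\qquad L_1^*(f,\varepsilon)\ge\varepsilon^{-d/2+2+o(1)} .$$

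The proof is in Appendix D.3.

**Discussion.** An $\varepsilon$-net has about $\varepsilon^{-d}$ points, and the exponent $d/4$ results from two square roots. The first is geometric. On two clusters of radius $\sqrt\varepsilon$, the slack equals a function of $x$ plus a function of $y$, up to $O(\varepsilon)$. Hence only $\varepsilon^{-d/2}$ clusters matter. The second square root comes from reflections.

## 5 Conclusion

We characterized the depth of spectrally constrained networks by a nonnegative factorization norm of the target's slack. Although ReLU and MaxMin networks approximate the same maps, the depth of the former is the square of the depth of the latter, up to polynomial factors in the dimension and the inverse accuracy. On worst-case datasets these depths are nearly $N$ and nearly $\sqrt N$, at any width.

**Limitations and Future work.** The networks of Theorem 2 have width growing with $N$, and we do not know whether the same saving is possible at moderate width. The powers of $1/\varepsilon$ in Theorem 3 are not optimized, so the exponents in Theorem 5 match only up to additive constants. The hard instances are worst-case constructions and need not resemble natural data. For a full ball in $\mathbb R^n$, Theorem 5 and Kirszbraun's theorem place the MaxMin exponent between $n/8-O(1)$ and $n/4+O(1)$. Its leading constant remains open.

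---

# Supplementary Material

Appendix A collects elementary facts. Appendices B, C and D prove the results of Sections 4.1, 4.2 and 4.3, respectively.

## A Additional Background

### A.1 Details of Table 1

In the coordinates $(s+t)/\sqrt2$ and $(s-t)/\sqrt2$, MaxMin is the pair consisting of the identity and the absolute value. Conversely, MaxMin sends $(t,-t)/\sqrt2$ to $(|t|,-|t|)/\sqrt2$. The two activations therefore give the same functions at each depth, as observed by Anil et al. (2019).

For the residual layer with $\|W\|_2\le1$, stack $W$ and $(I-W^\top W)^{1/2}$ into a matrix $U$, so that $U^\top U=I$. The layer equals $U^\top\sigma(Ux)$, where $\sigma$ is $t\mapsto t-\tau\,\mathrm{ReLU}(t+b_j)$ on the first block and the identity on the second.

On bounded inputs, a layer with activation $\phi_\kappa$ can leave any chosen coordinates unchanged: add a large bias before the activation and subtract it afterwards. We use this without further mention.

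### A.2 Three Elementary Lemmas

**Lemma 1.**

1. *$\Gamma$ is positively homogeneous and subadditive. If $\Gamma(E)<G$, then $E=G\,S_{p,q}$ for nonnegative $p,q$ of diameter at most one, and $p_j(x)q_j(x)=0$ for all $j$ and $x$.*
2. *$\Gamma(E)\le\sqrt N\max E$.*
3. *Allowing $p(x)$ and $q(x)$ to be nonnegative functions in an $L^2$ space does not change (2).*

*Proof.* Since $S_{p,q}(x,x)=0$, each product $p_j(x)q_j(x)$ vanishes. In particular, $E=0$ if $p$ or $q$ is constant. Otherwise we can rescale $p$ and $q$ reciprocally to make their diameters equal. Squared diameters are subadditive under concatenation, which gives the first item.

For the second, let $p(x)=e_x$ be the standard basis vector and let $q(y)=E(\cdot,y)/2$.

For the third, the joint Gram matrix of the $2N$ functions is an integral of matrices $vv^\top$ with $v\ge0$. The convex cone generated by these matrices is closed, because its trace-one section is compact. The Gram matrix is thus a finite sum of them, and so it is the Gram matrix of nonnegative vectors. ∎

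**Lemma 2.** *If $D_h=D_{h'}+D_{h''}$, then $(h',h'')=A\circ h$ for a 1-Lipschitz affine map $A$.*

*Proof.* The assignment $h(x)\mapsto(h'(x),h''(x))$ preserves distances, so it extends to an affine isometry on the affine hull of $h(X)$. Precompose this isometry with the orthogonal projection onto that hull. ∎

From now on, $\Lambda=4\ln(4N)\le4\ell$.

**Lemma 3.** *For any family of at most $2N$ vectors $z_i$ of norm at most one, there are nonnegative vectors $v_i$ with $\langle v_i,v_j\rangle=\Lambda+\langle z_i,z_j\rangle$ for all $i,j$.*

*Proof.* We may assume $z_i\in\mathbb R^k$ with $k=2N$. A uniformly random unit vector $e$ satisfies $\Pr(|\langle e,z_i\rangle|>t)\le2\exp(-kt^2/2)$ (Ball, 1997, Lemma 2.2). Since $2k^2\exp(-\Lambda/2)=1/2$, some orthonormal basis satisfies $|\langle e_l,z_i\rangle|\le\sqrt{\Lambda/k}$ for all $l,i$. Give $v_i$ the $2k$ coordinates $(\sqrt{\Lambda/k}\pm\langle e_l,z_i\rangle)/\sqrt2$. ∎

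## B Limitations of Monotone Activations – Proofs

**Lemma 4.** *Let $a,b:X\to\mathbb R^k$ satisfy $(a_j(x)-a_j(y))(b_j(x)-b_j(y))\ge0$ for all $j,x,y$. Then the kernel $E(x,y)=\langle a(x)-a(y),b(x)-b(y)\rangle$ satisfies*

$$\Gamma(E)\le48\ln(2N)\operatorname{diam}a\cdot\operatorname{diam}b .$$

*Proof.* The claim is trivial if $a$ or $b$ is constant. Otherwise, scale both to diameter one and translate them to vanish at a point $x_0\in X$. Put $s=a+b$ and $R_j=\max_x|s_j(x)|$. Then $\|s(x)\|\le2$ and $\sum_jR_j^2\le4N$. Discard the coordinates with $R_j=0$, which contribute nothing to $E$.

By hypothesis, $a_j=\alpha_j\circ s_j$ for a piecewise linear $\alpha_j$ with slopes in $[0,1]$. If $s_j(x)\le s_j(y)$, the $j$-th term of $E(x,y)$ equals

$$\iint_{s_j(x)<\xi<\zeta<s_j(y)}k_j(\xi,\zeta)\,d\xi\,d\zeta,$$

where

$$k_j(\xi,\zeta)=\alpha_j'(\xi)(1-\alpha_j'(\zeta))+\alpha_j'(\zeta)(1-\alpha_j'(\xi))\in[0,1].$$

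Let $\omega_j(\xi)=|\xi|+R_j/\sqrt N$. On the triples $(j,\xi,\zeta)$ with $-R_j<\xi<\zeta<R_j$, define

$$p(x)=\sqrt{k_j\frac{\omega_j(\xi)}{\omega_j(\zeta)}}\ \mathbf 1\{s_j(x)<\xi\},\qquad q(x)=\sqrt{k_j\frac{\omega_j(\zeta)}{\omega_j(\xi)}}\ \mathbf 1\{s_j(x)>\zeta\}.$$

Then $E=S_{p,q}$. The functions $p(x)$ and $p(x_0)$ differ only where $\xi$ lies between $0$ and $s_j(x)$. Since $\int_{-R_j}^{R_j}d\zeta/\omega_j(\zeta)=2\ln(1+\sqrt N)$, Cauchy–Schwarz gives

$$\|p(x)-p(x_0)\|^2\le2\ln(2N)\sum_j\Big(\frac{s_j(x)^2}2+\frac{|s_j(x)|R_j}{\sqrt N}\Big)\le12\ln(2N).$$

The same bound holds for $q$. Both squared diameters are thus at most $48\ln(2N)$, and Lemma 1(3) applies. ∎

### B.1 Proof of Theorem 1

Let $z=(z_1,\dots,z_L)$ and $h=(h_1,\dots,h_L)$, viewed as maps on $X$. Both have diameter at most $\sqrt L$. Let $\psi$ be the concatenation of the maps $(I-W_i^\top W_i)^{1/2}h_i$ for $0\le i\le L$. Put $a=z+h$ and $b=z-h$. Telescoping over the layers gives

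$$\Delta_g=D_\psi+E,\qquad E(x,y)=(D_z-D_h)(x,y)=\langle a(x)-a(y),b(x)-b(y)\rangle .$$

Each coordinate of $a$ and of $b$ is a nondecreasing function of the same coordinate of $z$. Hence Lemma 4 applies to $E$. Both $D_\psi$ and $E$ are nonnegative, so both are at most $\Delta_g\le1$.

We have $\operatorname{diam}a,\operatorname{diam}b\le2\sqrt L$. Suppose that $\kappa>0$. When a coordinate of $z$ increases by $t$, that of $a$ increases by at least $\kappa t$, and that of $b$ by at most $2t$. Therefore $D_b\le(2/\kappa)E\le2/\kappa$.

Applying Lemma 4 to $(\psi,\psi)$ and to $(a,b)$ yields

$$\Gamma(\Delta_g)\le48\ln(2N)\big(1+4\min\{L,\sqrt{L/\kappa}\}\big).$$

The minimum is at least one, which proves the theorem. ∎

## C Allowing Reflections – Proofs

In the next two lemmas, $X$ is $\varepsilon$-separated and $J(x,y)=\mathbf 1\{x\ne y\}$. The first lemma sets aside a constant amount of slack for every pair.

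**Lemma 5.** *There is $\gamma_0\in[\varepsilon^2/(8\ell),1]$ such that $D-\gamma_0J$ is a kernel with $\Gamma(D-\gamma_0J)\le C\ell$.*

*Proof.* We use random Fourier features (Rahimi and Recht, 2007). Let $s^2=\varepsilon^2/(2\ell)$, draw independent standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^n$, and set

$$\Phi(x)=\frac{s}{\sqrt{4k}}\Big(\cos\frac{\langle g_j,x\rangle}{s},\ \sin\frac{\langle g_j,x\rangle}{s}\Big)_{j\le k}.$$

This map applies 1-Lipschitz activations after a matrix that contains each row $g_j^\top/\sqrt{4k}$ twice. As $k\to\infty$, almost surely, the squared norm of that matrix tends to $1/2$ and

$$D_\Phi\to\beta\big(1-e^{-D/(2s^2)}\big),\qquad\beta=\frac{\varepsilon^2}{4\ell}.$$

Off the diagonal, $e^{-D/(2s^2)}\le e^{-\ell}\le1/(4N)$. Put $\gamma_0=\beta(1-1/N)$. For some finite sample, $\Phi$ is therefore a $0$-network of depth one, and $D_\Phi-\gamma_0J$ has entries in $[0,2\beta/N]$. Now write

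$$D-\gamma_0J=\Delta_\Phi+(D_\Phi-\gamma_0J)$$

and apply Theorem 1 and Lemma 1. ∎

The second lemma produces a faint copy of an arbitrary feature.

**Lemma 6.** *Let $c:X\to\mathbb R^k$ satisfy $\|c(x)\|^2\le2$, and put $\theta_0=\varepsilon^3/(36N^8)$. A depth-one network with activation $\phi_0$ computes $x\mapsto(\sqrt{1-\varepsilon}\,x,\sqrt{\theta_0}\,c(x))$ on $X$.*

*Proof.* Draw a standard Gaussian vector $g$ in the span of $X-X$. With probability at least $1/2$, we have $|\langle g,x-y\rangle|\ge\varepsilon/N^2$ for all $x\neq y$. With probability at least $3/4$, we have $\|g\|\le2\sqrt N$. Hence there is a unit vector $e$ for which the numbers $t_x=\langle e,x\rangle$ are $\delta$-separated, where $\delta=\varepsilon/(2N^3)$. For $x\in X$,

$$c(x)=\sum_{y\in X}\frac{|t_x-t_y-\delta|+|t_x-t_y+\delta|-2|t_x-t_y|}{2\delta}\,c(y).$$

The two weight matrices in this formula have norms at most $\sqrt{3N}$ and $\sqrt{12N}/(2\delta)$. By homogeneity of the absolute value, $\delta c/(3N)$ is computed by a depth-one network of the form (1). Run this network, scaled by $\sqrt\varepsilon$, in parallel with the identity, scaled by $\sqrt{1-\varepsilon}$. Both scalings are placed in the first affine map, whose norm is then at most one. ∎

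### C.1 Proof of Theorem 2

**The auxiliary feature.** Put $h^0(x)=\sqrt{1-\varepsilon}\,x$, $h^1=(1-\varepsilon)h$ and $\gamma=\varepsilon(1-\varepsilon)\gamma_0$. Then

$$D_{h^0}-D_{h^1}-\gamma J=(1-\varepsilon)^2\Delta_h+\varepsilon(1-\varepsilon)(D-\gamma_0J).$$

By Lemmas 1 and 5, this kernel equals $G\,S_{p,q}$, where $1\le G\le C\ell(1+\Gamma(\Delta_h))$, both diameters are at most one, and $p_jq_j=0$. The map $u=(p-q)/2$ has diameter at most one, and $u_+=p/2$, $u_-=q/2$. By (3),

$$D_{h^0}-D_{h^1}-\gamma J=G\,(D_u-D_{|u|}).\tag{4}$$

Fix $x_0\in X$, let $\bar u=u-u(x_0)$, and define

$$c(x)=\Big(\bar u(x),\ \sqrt{2-\|\bar u(x)\|^2}\;e_x\Big).$$

Thus $\|c(x)\|^2=2$, and $D_c(x,y)=4-2\langle\bar u(x),\bar u(y)\rangle$ for $x\ne y$.

**Paying for its growth.** By Lemma 3 there are $v(x)\ge0$ with $\langle v(x),v(y)\rangle=\Lambda+\langle\bar u(x),\bar u(y)\rangle$. Let $s_x$, for $x\in X$, be distinct rows of a Hadamard matrix, normalized to unit length. Set $u'(x)=s_x\otimes v(x)$. The vectors $u'(x)$ are pairwise orthogonal, while $\langle|u'(x)|,|u'(y)|\rangle=\langle v(x),v(y)\rangle$. With $\theta=\gamma/(2\Lambda+4)$, we obtain

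$$\gamma J-\theta D_c=\theta\,(D_{u'}-D_{|u'|}),\tag{5}$$

because both sides equal $2\theta\langle v(x),v(y)\rangle$ off the diagonal. Let $w=(\sqrt G\,u,\sqrt\theta\,u')$. Adding (4) and (5) gives

$$D_{h^0}-D_{h^1}-\theta D_c=D_w-D_{|w|}.\tag{6}$$

The map $w$ is an affine function of $c$. Indeed, $u$ is a translate of the first block of $c$. The second block takes pairwise orthogonal values of norm at least one, so $u'$ is its image under a linear map of squared norm at most $\Lambda+1$. Since $\theta(\Lambda+1)\le1\le G$, we have $w=Vc+w_0$ with $\|V\|_2^2\le G$ and $w_0$ constant.

**The path.** Take $\theta_0$ from Lemma 6. For $t\in[0,1]$, put $\theta_t=\theta_0+t\theta$ and

$$H_t=(1-t)D_{h^0}+tD_{h^1}+\theta_tD_c .$$

By Lemma 6, one layer produces a representation whose squared distances are $H_0$.

Suppose that the current representation has squared distances $H_t$, and let $\tau=\min\{\theta_t/G,\,1-t\}$. The matrix $\theta_tI-\tau V^\top V$ is positive semidefinite, so

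$$H_t=D_{\sqrt\tau w}+D_z,\qquad z=\big(\sqrt{1-t}\,h^0,\ \sqrt t\,h^1,\ (\theta_tI-\tau V^\top V)^{1/2}c\big).$$

By Lemma 2, a 1-Lipschitz affine map sends the representation to $(\sqrt\tau\,w,z)$. Apply the absolute value to the first block. By (6), the new squared distances are

$$H_t-\tau(D_w-D_{|w|})=H_{t+\tau}.$$

We repeat this step until $t=1$. Lemma 2 then gives a 1-Lipschitz affine map that outputs $h^1$.

**The depth.** Every step except possibly the last multiplies $\theta_t$ by $1+\theta/G$. Since $\theta\le G$ and $\theta_1\le2$, the depth is at most

$$2+\frac{2G}{\theta}\ln\frac2{\theta_0}.$$

Finally, $\theta\ge\varepsilon^3/(192\ell^2)$ and $\ln(2/\theta_0)\le C\ell$. ∎

### C.2 Proof of Proposition 1

In the plane, one layer with activation $\phi_\kappa$ can fix a half-plane bounded by a line through the origin, and multiply the normal component of all other points by $\kappa-1$. A ray at angle $\alpha<\pi/2$ outside the boundary is sent to the ray at angle $\alpha'=\arctan((1-\kappa)\tan\alpha)$ inside it. Lengths on that ray are multiplied by $\lambda\in(0,1]$, where

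$$\lambda^2=1-\kappa(2-\kappa)\sin^2\alpha .$$

Let $k=\max\{2,\lceil5\kappa L/\varepsilon\rceil\}$ and choose $\alpha$ with $\alpha+\alpha'=\pi/(2k)$. Then $\lambda\ge\lambda^2\ge1-5\kappa/k^2$.

Embed $t\in\mathbb R$ as $(t,0)$. Use $k$ layers to turn the positive ray from angle $0$ to angle $\pi/2$. Each fixed half-plane contains the negative ray. Then use the mirror images of these layers to turn the negative ray from $\pi$ to $\pi/2$. Each of their fixed half-planes contains the ray at $\pi/2$. After these $2k$ layers, the second coordinate equals $\lambda^k|t|$.

Replace all neurons of each layer of the given network $g$ by this construction, in parallel, and multiply the bias $b_i$ by $\lambda^{ki}$. The resulting network computes $\lambda^{kL}g$ on $K$, and $1-\lambda^{kL}\le5\kappa L/k\le\varepsilon$. Add the constant $(1-\lambda^{kL})g(x_0)$ for some $x_0\in K$. Since $g(K)$ has diameter at most one, the error is at most $\varepsilon$. The depth is $2kL\le4L+10\kappa L^2/\varepsilon$. ∎

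### C.3 Proofs of Theorem 3 and Corollary 1

Suppose that a $\kappa$-network of depth $L$ approximates $f$ within $\varepsilon$. Its restriction to $X$ is admissible in the definition of $\Gamma_\varepsilon$. Theorem 1 gives

$$\Gamma_\varepsilon\le241\,\ell\min\{L,\sqrt{L/\kappa}\},\tag{7}$$

which implies the lower bound.

For the upper bound, choose an admissible $h$ with $1+\Gamma(\Delta_h)\le2\Gamma_\varepsilon$, and fix $x_0\in X$. Theorem 2, with a shifted output bias, gives a $\phi_0$-network of depth $C\varepsilon^{-3}\ell^4\Gamma_\varepsilon$ that equals $(1-\varepsilon)h+\varepsilon h(x_0)$ on $X$. It is within $2\varepsilon$ of $f$ on $X$. Both maps are 1-Lipschitz and $X$ is an $\varepsilon$-net, so the error on $K$ is at most $4\varepsilon$. Proposition 1 adds at most $\varepsilon$ and gives the stated depth.

The first inequality of Corollary 1 combines this upper bound for $\kappa=0$ with (7) for $\kappa=1$. The second is Proposition 1 with $\kappa=1$. ∎

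## D Worst-Case Depth – Proofs

### D.1 A Matrix with Nearly Maximal Factorization Norm

In this subsection, expectations and the norms $\|\cdot\|_s$ of scalar functions refer to uniform probability measures. For an integer $r\ge2$, set

$$T=\lceil r^{1/4}\rceil,\qquad\gamma=r^{-1/10},\qquad\nu=\frac{\gamma^4}{32T^2},\qquad s=\frac1{1-\nu}.$$

**Lemma 7.** *Let $\omega\ne1$ be a $T$-th root of unity. For all $p,q:\{0,1\}^r\to\mathbb C$,*

$$\big|\mathbb E_{a,b}\,p(a)q(b)\,\omega^{\langle a,b\rangle}\big|\le2^{-(1-\gamma)\nu r}\|p\|_s\|q\|_s .$$

*Proof.* The claim bounds the norm of an $r$-th tensor power as an operator from $L^s$ to $L^{s'}$, where $s'=1/\nu\ge s$ is the conjugate exponent. For $s\le s'$, the $L^s\to L^{s'}$ norm of a tensor product is at most the product of the norms (Beckner, 1975, Lemma 2). It therefore suffices to prove the bound $2^{-(1-\gamma)\nu}$ for functions on $\{0,1\}$.

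Normalize $\|p\|_1=\|q\|_1=1$. The left side is then at most one, and $\|p\|_s,\|q\|_s\ge1$. We distinguish two cases.

*One function is concentrated.* Suppose that $\alpha=\min_a|p(a)|/2\le\gamma^2/4$; the case of $q$ is symmetric. The binary entropy satisfies $H(\alpha)\le2\sqrt\alpha\le\gamma$. By Jensen's inequality,

$$\|p\|_s=2^\nu\big(\alpha^s+(1-\alpha)^s\big)^{1/s}\ge2^{\nu(1-H(\alpha))}\ge2^{\nu(1-\gamma)},$$

which proves the bound.

*Neither function is concentrated.* Now the four weights $w_{ab}=|p(a)q(b)|/4$ sum to one and are each at least $\gamma^4/16$. After a common rotation of the four terms, the left side equals $\sum w_{ab}\cos\varphi_{ab}$, where $\varphi_{ab}\in[-\pi,\pi]$ and

$$\varphi_{00}+\varphi_{11}-\varphi_{01}-\varphi_{10}\equiv\arg\omega\pmod{2\pi}.$$

Some $|\varphi_{ab}|$ is therefore at least $\pi/(2T)$. Since $1-\cos\varphi\ge2\varphi^2/\pi^2$ on $[-\pi,\pi]$, the left side is at most $1-\nu\le2^{-\nu}$. ∎

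Let $I=\{0,1\}^r\times\{0,\dots,T-1\}$, so that $|I|=2^{r+o(r)}$.

**Lemma 8.** *There are $\mu=2^{-o(r)}$ and unit vectors $\xi_i,\zeta_i$ $(i\in I)$ in dimension $2^{o(r)}$ with the following properties.*

1. *The matrix $M_{ii'}=\langle\xi_i,\zeta_{i'}\rangle$ is nonnegative and has a zero in every row and column.*
2. *Let $\lambda>0$, and let $E$ be a kernel on a finite set containing points $x_i,y_i$ $(i\in I)$. If $|E(x_i,y_{i'})-\lambda M_{ii'}|\le\lambda\mu/10$ for all $i,i'$, then $\Gamma(E)\ge\lambda\,2^{r/2-o(r)}$.*

*Proof.* **The matrix.** For $i=(a,j)$ and $i'=(b,j')$, put $t=\langle a,b\rangle+j+j'\in[0,r+2T]$. Let

$$k=\lfloor r/T\rfloor+3,\qquad\mu=(4r)^{-4k},\qquad M_{ii'}=\mu\prod_{l=0}^{k-1}(t-lT)^2 .$$

Then $\ln(1/\mu)=O(r^{3/4}\ln r)$. The entry $M_{ii'}$ is zero if $T$ divides $t$, and is at least $\mu$ otherwise. In particular, exactly a $1/T$ fraction of each row and column is zero.

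Each factor $t-lT$ is the inner product of $(a,j-lT,1)$ and $(b,1,j')$, which have norm at most $4r$. Divide these vectors by $4r$ and take tensor products over the $2k$ factors. Two extra coordinates, one for each side, bring all norms to one. This gives $\xi_i$ and $\zeta_{i'}$ in dimension $(r+2)^{2k}+2=2^{o(r)}$.

**A corruption inequality.** Let $\mathbb E$ be the average over $I\times I$, and let $\mathbb E_0$ be the average over the zeros of $M$. Put

$$\eta=2^{-(1-\gamma)r/2}(2T)^{1/(2\nu)}=2^{-r/2+O(r^{9/10}\ln r)} .$$

We claim that all $p,q:I\to\mathbb R_+$ satisfy

$$\mathbb E[p(i)q(i')]\le2\,\mathbb E_0[p(i)q(i')]+\eta\|p\|_2\|q\|_2.\tag{8}$$

The left side is $Z=\|p\|_1\|q\|_1$, so we may assume $Z>\eta\|p\|_2\|q\|_2$. Expanding the divisibility condition in $T$-th roots of unity gives

$$\mathbb E_0[pq]=Z+\sum_{\omega\ne1}\mathbb E[pq\,\omega^t].$$

Apply Lemma 7 to $a\mapsto\mathbb E_j\,p(a,j)\omega^j$ and $b\mapsto\mathbb E_{j'}\,q(b,j')\omega^{j'}$. Their $L^s$ norms are at most those of $p$ and $q$. Hölder's inequality gives $\|p\|_s\le\|p\|_1^{1-2\nu}\|p\|_2^{2\nu}$, and likewise for $q$. Hence

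$$|\mathbb E[pq\,\omega^t]|\le2^{-(1-\gamma)\nu r}\eta^{-2\nu}Z=\frac Z{2T}.$$

Thus $\mathbb E_0[pq]\ge Z/2$, which proves (8).

**From norms to diameters.** Write $p=\bar p+\tilde p$, where $\bar p(a,j)=\min_{j''}p(a,j'')$, and split $q$ in the same way. All four parts are nonnegative. If either factor of a product is independent of its shift $j$ or $j'$, then $\mathbb E$ and $\mathbb E_0$ agree on that product. Applying (8) only to $\tilde p\tilde q$ therefore improves its last term to $\eta\|\tilde p\|_2\|\tilde q\|_2$.

For a vector-valued $p$, split coordinatewise, we have

$$\|\tilde p(a,j)\|^2\le\sum_{j''}\|p(a,j)-p(a,j'')\|^2\le T(\operatorname{diam}p)^2 .$$

Take any factorization $E=S_{p,q}$. Sum the improved inequality over the coordinates of both inner products in $S_{p,q}$, apply Cauchy–Schwarz, and take the infimum over factorizations. This gives

$$\mathbb E[E(x_i,y_{i'})]\le2\,\mathbb E_0[E(x_i,y_{i'})]+2T\eta\,\Gamma(E).$$

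The left side is at least $\lambda\mu(1/2-1/10)$, and the first term on the right is at most $\lambda\mu/5$. Hence $\Gamma(E)\ge\lambda\mu/(10T\eta)=\lambda\,2^{r/2-o(r)}$. ∎

We use Lemma 8 in the following form. Let $X$ consist of the points $x_i,y_i$, with diameter at most one. Let $f$ be 1-Lipschitz with $\Delta_f(x_i,y_{i'})=\lambda M_{ii'}$. If a $\kappa$-network $g$ of depth $L$ is within $\varepsilon$ of $f$ on $X$, then $|\Delta_g-\Delta_f|\le4\varepsilon$. Lemma 8 and Theorem 1 now show that

$$\varepsilon\le\lambda\mu/40\quad\Longrightarrow\quad\min\{L,\sqrt{L/\kappa}\}\ge\lambda\,2^{r/2-o(r)}.\tag{9}$$

### D.2 Proof of Theorem 4

**Upper bound.** Lemma 1(2), with $h=f$, gives $\Gamma_{\varepsilon/5}(f)\le1+\sqrt N$. Apply Theorem 3 at accuracy $\varepsilon/5$.

**Lower bound.** Let $r$ be the largest integer with $2|I|\le N$, so that $2^r=N^{1-o(1)}$. Label the points $x_i=\xi_i/2$ positive and the points $y_i=-\zeta_i/2$ negative. They form a set of diameter at most one, and

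$$\|x_i-y_{i'}\|^2=\frac{1+M_{ii'}}2 .$$

Thus $\rho=1/\sqrt8$, and the target $f=\pm\rho$ has slack $M/2$ between the classes. Put $\varepsilon_N=\mu/80=N^{-o(1)}$.

Suppose that $g$ certifies radius $\rho-\varepsilon_N$. Every point has a point of the other class at distance exactly $2\rho$. Since $g$ is 1-Lipschitz, it follows that $|g|\le\rho+\varepsilon_N$ on the dataset. Hence $|g-f|\le\varepsilon_N$. By (9) with $\lambda=1/2$, we get both $L\ge N^{1/2-o(1)}$ and $L\ge\kappa N^{1-o(1)}$. ∎

### D.3 Proof of Theorem 5

**Lower bound.** A volume argument gives $|I|$ points $x_i$ on the first sphere of $K_d$ that are $\delta$-separated, where $\delta=c_d|I|^{-1/d}\le1$ and $c_d>0$ depends only on $d$. Choose $y_i$ on the second sphere in the same way. Then $\|x_i-y_{i'}\|^2=1/2$. Define

$$f(x_i)=\Big(\tfrac\delta2\xi_i,\ \sqrt{(1-\delta^2)/2}\Big),\qquad f(y_i)=\Big(\tfrac\delta2\zeta_i,\ 0\Big).$$

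Within each sphere, the images are at distance at most $\delta$. Between the spheres, the slack is $\delta^2M/2\ge0$. So $f$ is 1-Lipschitz. By Kirszbraun's (1934) theorem, a 1-Lipschitz map from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space. We extend $f$ to $K_d$.

Given $\varepsilon$, take the largest $r$ with $\varepsilon\le\delta^2\mu/80$. Then $\varepsilon=2^{-2r/d+o(r)}$, and (9) with $\lambda=\delta^2/2$ gives

$$\min\{L,\sqrt{L/\kappa}\}\ge\varepsilon^{1-d/4+o(1)} .$$

The cases $\kappa=0$ and $\kappa=1$ are the two claims.

**Upper bound.** Let $X$ be a maximal $\varepsilon$-separated subset of $K$. Then $N\le C_K\varepsilon^{-d}$, so $\ell=O(\ln(1/\varepsilon))$. Fix $x_0\in X$, and put $h=(1-\varepsilon)f+\varepsilon f(x_0)$ and $E=\Delta_h$. The map $h$ is within $\varepsilon$ of $f$, and $\varepsilon D\le E\le1$. By Theorem 3, it suffices to prove

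$$\Gamma(E)\le\varepsilon^{-d/4-o(1)} .$$

We use a well-separated pair decomposition (Callahan and Kosaraju, 1995).

*The decomposition.* Choose nested sets $\{x_0\}=X_0\subseteq X_1\subseteq\cdots\subseteq X$, where $X_k$ is maximal with pairwise distances greater than $2^{-k}$. For large $k$ we have $X_k=X$. Give each point of $X_{k+1}$ a nearest point of $X_k$ as its parent, and let $\pi_kx\in X_k$ be the ancestor of $x$. Then

$$\|x-\pi_kx\|\le2^{1-k},\qquad\|\pi_kx-\pi_{k-1}x\|\le2^{1-k}.$$

Put $R=4+\sqrt{32\Lambda/\varepsilon}$. The *level* of a pair $x\ne y$ is the least $k$ with $\|\pi_kx-\pi_ky\|\ge R2^{-k}$. Levels lie between $1$ and $C\ell$.

Fix a level $k$ that occurs, and write $a=\pi_kx$ and $b=\pi_ky$. Whether $(x,y)$ has level $k$ depends only on $(a,b)$; if it does, we write $a\sim b$. For such pairs,

$$\|a-b\|\le3R\,2^{-k},\qquad E(x,y)\ge\varepsilon(R-4)^24^{-k}=32\Lambda\,4^{-k}.\tag{10}$$

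The first inequality follows from the minimality of $k$. It shows that each $a$ has at most $P=C_K(3R)^d$ partners $b$.

*One block.* Put $z(x)=(x-a,\,h(x)-h(a))$ and $z'(y)=(b-y,\,h(y)-h(b))$. These vectors have squared norm at most $8\cdot4^{-k}$. Expanding the squares gives

$$E(x,y)=E(x,b)+E(a,y)-E(a,b)+2\langle z(x),z'(y)\rangle .$$

Apply Lemma 3 to the $2N$ vectors $z(x),z'(y)$, divided by $\sqrt8\,2^{-k}$, and rescale. We obtain nonnegative vectors $v(x),v'(y)$ with

$$\langle v(x),v'(y)\rangle=16\Lambda4^{-k}+2\langle z(x),z'(y)\rangle,\qquad\|v(x)\|^2,\ \|v'(y)\|^2\le32\Lambda4^{-k}\le1 .$$

The last inequality follows from (10) and $E\le1$.

On the block of pairs with given ancestors $a\sim b$, the difference $E(x,y)-\langle v(x),v'(y)\rangle$ is a function of $x$ plus a function of $y$. By (10) it lies in $[0,1]$. Shifting the first function to have minimum zero, we can write

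$$E(x,y)=\alpha_b(x)+\beta_a(y)+\langle v(x),v'(y)\rangle,\qquad\alpha_b(x),\ \beta_a(y)\in[0,1].$$

*One level.* Using standard basis vectors indexed by $X_k$, define

$$p(x)=\Big(\sum_{b'\sim a}\alpha_{b'}(x)e_{b'},\ \ \sqrt P\,e_a,\ \ \sum_{b'\sim a}e_{b'}\otimes v(x)\Big),$$

$$q(y)=\Big(e_b,\ \ \frac1{\sqrt P}\sum_{a'\sim b}\beta_{a'}(y)e_{a'},\ \ e_b\otimes v'(y)\Big).$$

Then $\langle p(x),q(y)\rangle$ equals $E(x,y)$ on pairs of level $k$ and vanishes on all other pairs. This function is symmetric, so it equals $\frac12S_{p,q}$. Since $\|p(x)\|^2\le3P$ and $\|q(y)\|^2\le3$, its value of $\Gamma$ is at most $6\sqrt P$.

Summing over the levels gives

$$\Gamma(E)\le C\ell\sqrt{C_K}\,(C\ell/\varepsilon)^{d/4}=\varepsilon^{-d/4-o(1)},$$

which completes the proof. ∎
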